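# A SHORT PROOF OF STRONG CONVERGENCE FOR A SPLIT COMMON NULL POINT AND FIXED POINT PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truong, Nguyen and Nguyen proposed a Halpern–Mann method for a consistent split common null point and fixed point problem with two maximal monotone operators and a nonexpansive mapping in real Hilbert spaces. We give a short, self-contained proof of their strong convergence theorem. It consists of one recursive inequality and one weak limit, and it needs neither a preliminary bound on the iterates nor their asymptotic regularity. We keep their parameter conditions, except that the condition on consecutive resolvent parameters is dropped.

**Keywords.** Halpern iteration; Maximal monotone operator; Penalty function; Split common null point problem.

## 1. INTRODUCTION

Let $T:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C\subset H_1$ and $Q\subset H_2$, the split feasibility problem of Censor and Elfving [5] asks for a point of $C\cap T^{-1}(Q)$. Replacing these sets by the null sets of maximal monotone operators $A$ and $B$ gives the split common null point problem [4].

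In 2020, Truong, Nguyen and Nguyen [16] required in addition that the solution be fixed by a nonexpansive mapping $S$. They studied the following variant of Halpern's method [6]:
$$x_{n+1}=\beta_nx_n+(1-\beta_n)[\alpha_nu+(1-\alpha_n)St_n],$$
where $t_n$ is computed from $x_n$ with the resolvents of $A$ and $B$. Their main theorem states that, if a solution exists and the parameters satisfy the conditions recalled in Section 3, then $x_n$ converges strongly to the solution nearest to $u$. Their argument bounds the iterates, compares consecutive steps through the resolvent identity, and obtains $x_{n+1}-x_n\to0$ from a lemma of Suzuki [14]. It then locates the weak cluster points and derives a final scalar recursion.

A shorter route passes through theorems on strongly quasinonexpansive sequences, such as that of Aoyama, Kimura and Kohsaka [2]; see also [1, Section 5]. The proof closest to ours is that of Khatibzadeh and Mohebbi [7, Theorem 2.3]. For $x_{n+1}=\alpha_nu+(1-\alpha_n)U_nx_n$ and a common fixed point $p$, it uses the estimate
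$$\|x_{n+1}-p\|^2\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\big(\|u-p\|^2-(1-\alpha_n)\|u-U_nx_n\|^2\big),\tag{1.1}$$
which is familiar from Saejung's work in CAT(0) spaces [12]. This route still begins by bounding the iterates. It also needs the subsequence lemma of Saejung and Yotkaew [13], which rests on an index construction of Maingé [8].

A second known device avoids such lemmas by moving the residuals, divided by $\alpha_n$, into the error term of the usual inner product recursion. We recall it from work on split problems, for example [18], and do not know where it originated. In that approach one bounds the iterates, checks that the error term has a finite upper limit, and evaluates this limit by the variational characterization of the projection.

Our contribution is the observation that these two ideas, used together, make the surrounding steps unnecessary. When the scaled residuals are kept in an estimate of type (1.1), the subtracted term becomes a penalty function for the problem of finding the solution nearest to $u$. A bound on this single quantity both produces a weak cluster point and shows that the point is a solution. The proof therefore has no boundedness step, no comparison of consecutive steps, and no lemma of Suzuki, Maingé or Saejung–Yotkaew type. It uses the projection only through its definition.

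Section 2 proves the two elementary facts that we need. Section 3 contains the main proof and the viscosity version, and Section 4 records two applications.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space with identity $I$. We write $\to$ and $\rightharpoonup$ for strong and weak convergence. Bounded sequences in $H$ have weakly convergent subsequences, and the norm is weakly lower semicontinuous. Expanding the squares gives
$$\|\theta a+(1-\theta)b\|^2=\theta\|a\|^2+(1-\theta)\|b\|^2-\theta(1-\theta)\|a-b\|^2\tag{2.1}$$
for $a,b\in H$ and $\theta\in\mathbb R$. For a nonempty closed convex set $C\subset H$, the unique point of $C$ nearest to $u$ is denoted by $P_Cu$.

A mapping $S:H\to H$ is nonexpansive if it is $1$-Lipschitz, and $\operatorname{Fix}(S)$ is its fixed point set. An operator $M:H\to2^H$ with graph $G(M)$ is monotone if $\langle b-b',a-a'\rangle\ge0$ for all $(a,b),(a',b')\in G(M)$. It is maximal monotone if, in addition, its graph lies in no larger monotone graph. In that case the resolvent $J^M_\gamma=(I+\gamma M)^{-1}$, $\gamma>0$, is a nonexpansive mapping defined on all of $H$ (see [3]), and
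$$y=J^M_\gamma x\iff (x-y)/\gamma\in M(y).$$

Both lemmas below are classical. The first is Minty's device [9], and for the second see [17].

**Lemma 2.1.** *Let $M$ be maximal monotone on $H$, or let $M=I-S$ with $S:H\to H$ nonexpansive. Then $M^{-1}0$ is closed and convex. Moreover, if $b_k\in M(a_k)$, $a_k\rightharpoonup w$ and $b_k\to0$, then $0\in M(w)$.*

*Proof.* The operator $I-S$ is monotone by the Cauchy–Schwarz inequality. We claim that, in both cases,
$$0\in M(w)\iff\langle b,a-w\rangle\ge0\ \text{ for all }(a,b)\in G(M).\tag{2.2}$$
Monotonicity gives the forward implication, and in the first case maximality gives the converse. If $M=I-S$, write $Sw-w=3h$ and take $a=w+h$. Then $b=a-Sa=-2h+(Sw-Sa)$, so $0\le\langle b,h\rangle\le-\|h\|^2$ and $h=0$.

By (2.2), $M^{-1}0$ is an intersection of closed convex sets. Letting $k\to\infty$ in $\langle b-b_k,a-a_k\rangle\ge0$ and using (2.2) proves the last assertion. □

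**Lemma 2.2.** *Let $s_n\ge0$ and $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nc_n$, where $\lambda_n\in(0,1)$, $\sum_n\lambda_n=\infty$ and $\limsup_nc_n\le0$. Then $s_n\to0$.*

*Proof.* Given $\varepsilon>0$, choose $N$ such that $c_n\le\varepsilon$ for $n\ge N$. For these $n$ we have $s_{n+1}-\varepsilon\le(1-\lambda_n)(s_n-\varepsilon)$. Hence $s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^n(1-\lambda_k)$, and the product tends to $0$. □

## 3. MAIN RESULTS

Throughout this section, $A$ and $B$ are maximal monotone operators on the real Hilbert spaces $H_1$ and $H_2$, respectively. The mapping $S:H_1\to H_1$ is nonexpansive, and $T:H_1\to H_2$ is bounded and linear, with adjoint $T^*$. We assume that
$$\Omega=A^{-1}0\cap T^{-1}(B^{-1}0)\cap\operatorname{Fix}(S)\ne\emptyset.$$
This set is closed and convex by Lemma 2.1.

Starting from $u,x_0\in H_1$, the method of [16] computes
$$\begin{aligned}
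y_n&=J^A_{\gamma_n^A}x_n,\\
z_n&=J^B_{\gamma_n^B}(Ty_n),\\
t_n&=y_n+\delta T^*(z_n-Ty_n),\\
x_{n+1}&=\beta_nx_n+(1-\beta_n)[\alpha_nu+(1-\alpha_n)St_n],\quad n\ge0.
\end{aligned}\tag{3.1}$$
All parameters are positive real numbers, subject to these conditions:

C1) $\inf_n\gamma_n^A>0$ and $\inf_n\gamma_n^B>0$;

C2) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;

C3) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

C4) $\delta\|T\|^2<2$.

The next theorem contains [16, Theorem 3.1], which also assumes $|\gamma^A_{n+1}-\gamma^A_n|\to0$.

**Theorem 3.1.** *Under* C1)–C4), *for all $u,x_0\in H_1$, the iterates $x_n$ of* (3.1) *converge strongly to $P_\Omega u$.*

*Proof.* After discarding finitely many steps, we may assume that $\alpha_n,\beta_n\in(0,1)$. Put $p=P_\Omega u$, $\kappa=\delta(2-\delta\|T\|^2)>0$, and
$$r_n=Ty_n-z_n,\qquad d_n=\alpha_nu+(1-\alpha_n)St_n,\qquad\lambda_n=\alpha_n(1-\beta_n).$$
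By the definition of the resolvents,
$$(x_n-y_n)/\gamma_n^A\in A(y_n),\qquad r_n/\gamma_n^B\in B(z_n).\tag{3.2}$$

First, we derive the recursion. Since $0\in A(p)$ and $0\in B(Tp)$, monotonicity and (3.2) give $\langle x_n-y_n,y_n-p\rangle\ge0$ and $\langle r_n,z_n-Tp\rangle\ge0$. The second inequality says that $\langle r_n,Ty_n-Tp\rangle\ge\|r_n\|^2$. As $Sp=p$, we obtain
$$\begin{aligned}
\|St_n-p\|^2&\le\|y_n-p-\delta T^*r_n\|^2\\
&\le\|y_n-p\|^2-\kappa\|r_n\|^2\\
&\le\|x_n-p\|^2-\|x_n-y_n\|^2-\kappa\|r_n\|^2.
\end{aligned}$$
By (2.1),
$$\begin{aligned}
\|d_n-p\|^2&=\alpha_n\|u-p\|^2+(1-\alpha_n)\|St_n-p\|^2-\alpha_n(1-\alpha_n)\|u-St_n\|^2,\\
\|x_{n+1}-p\|^2&=\beta_n\|x_n-p\|^2+(1-\beta_n)\|d_n-p\|^2-\beta_n(1-\beta_n)\|x_n-d_n\|^2.
\end{aligned}$$
Substituting each of these three relations into the next gives
$$\|x_{n+1}-p\|^2\le(1-\lambda_n)\|x_n-p\|^2+\lambda_n\big(\|u-p\|^2-E_n\big),\tag{3.3}$$
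where
$$E_n=(1-\alpha_n)\|u-St_n\|^2+\frac{(1-\alpha_n)\big(\|x_n-y_n\|^2+\kappa\|r_n\|^2\big)+\beta_n\|x_n-d_n\|^2}{\alpha_n}.$$

Next, we show that $L:=\liminf_nE_n\ge\|u-p\|^2$. We may assume $L<\infty$. In this paragraph, all limits are taken along a subsequence on which $E_n\to L$. Both summands of $E_n$ are nonnegative, and $\alpha_n\to0$. The first summand shows that $St_n$ is bounded along the subsequence, so after refining it we have $St_n\rightharpoonup w$ for some $w\in H_1$. The second summand and C2) show that
$$x_n-y_n\to0,\qquad r_n\to0,\qquad x_n-d_n\to0.$$
Also, $d_n-St_n=\alpha_n(u-St_n)\to0$ and $y_n-t_n=\delta T^*r_n\to0$. Thus any two of $St_n,d_n,x_n,y_n,t_n$ differ by a sequence tending to $0$ in norm. In particular,
$$y_n\rightharpoonup w,\qquad z_n=Ty_n-r_n\rightharpoonup Tw,\qquad t_n\rightharpoonup w,\qquad(I-S)t_n\to0.$$
By C1), both quotients in (3.2) tend to $0$. Lemma 2.1, applied to $A$, $B$ and $I-S$, gives $w\in\Omega$. Since $p$ is the point of $\Omega$ nearest to $u$,
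$$\|u-p\|^2\le\|u-w\|^2\le\liminf\,(1-\alpha_n)\|u-St_n\|^2\le L.$$

Finally, $\sum_n\lambda_n=\infty$ by C2) and C3). Lemma 2.2 applies to (3.3) with $c_n=\|u-p\|^2-E_n$, and so $x_n\to p$. □

**Remark 3.1.** Estimate (3.9) of [16] applies the firm nonexpansiveness of $I-J^B_\gamma$ to vectors computed with two parameters, $\gamma_n^B$ and $\gamma_{n+1}^B$. The hypotheses there do not control the difference of these parameters, so that step is not justified as written when $\gamma_n^B$ varies. The proof above shows that the theorem holds as stated.

**Remark 3.2.** Let $\alpha_n,\beta_n\in(0,1)$, and keep C4). The same proof works if C1)–C3) are replaced by
$$\sum_n\alpha_n(1-\beta_n)=\infty,\qquad\frac{\alpha_n}{\min\{\beta_n,(\gamma_n^A)^2,(\gamma_n^B)^2\}}\to0.\tag{3.4}$$
Indeed, (3.4) implies $\alpha_n\to0$. Along the chosen subsequence, $\|x_n-y_n\|^2$ and $\|r_n\|^2$ are $O(\alpha_n)$, and $\|x_n-d_n\|^2=O(\alpha_n/\beta_n)$. These three quantities and the quotients in (3.2) therefore still tend to $0$.

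Boundedness of the quotient in (3.4) would not suffice, even under C2)–C4). Regard $H_1=H_2=\mathbb C$ as a real Hilbert space, and take $Ax=ix$, $Bx=-ix$ and $S=T=I$, so that $\Omega=\{0\}$. Let $\delta=1$, $\beta_n=1/2$, $\alpha_n=1/(n+3)$ and $\gamma_n^A=\gamma_n^B=(n+1)^{-1/2}$. Then $t_n=\frac{n+1}{n+2}x_n$, and the choice $u=2$, $x_0=1$ gives $x_n=1$ for all $n$.

We now turn to the viscosity version, in the sense of Moudafi [10]. Let $W_n:H_1\to H_1$ be the mapping $x_n\mapsto St_n$ defined by the first three lines of (3.1). Given $e_0\in H_1$ and a contraction $f:H_1\to H_1$ with constant $c\in[0,1)$, set
$$e_{n+1}=\beta_ne_n+(1-\beta_n)[\alpha_nf(e_n)+(1-\alpha_n)W_ne_n],\quad n\ge0.\tag{3.5}$$
The following result contains [16, Theorem 3.2]. Its reduction to a constant anchor is the one used there, and goes back to Suzuki [15].

**Theorem 3.2.** *Under* C1)–C4), *the iterates $e_n$ of* (3.5) *converge strongly to the unique $p\in\Omega$ such that*
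$$\langle p-f(p),y-p\rangle\ge0\quad\text{for all }y\in\Omega.\tag{3.6}$$

*Proof.* By the standard characterization of the projection [3], a point $p\in\Omega$ satisfies (3.6) exactly when $p=P_\Omega f(p)$. Since $P_\Omega$ is nonexpansive, $P_\Omega f$ is a contraction, so there is exactly one such point.

Each $W_n$ is nonexpansive. To see this, fix $n$, and let $y,z,r,t$ and $y',z',r',t'$ be the vectors computed from two points $x$ and $x'$. Monotonicity of $B$ gives $\langle r-r',T(y-y')\rangle\ge\|r-r'\|^2$. Hence
$$\|St-St'\|^2\le\|t-t'\|^2\le\|y-y'\|^2-\kappa\|r-r'\|^2\le\|x-x'\|^2.$$

Now run (3.1) with $u=f(p)$ and $x_0=e_0$. Theorem 3.1 gives $x_n\to p$. For all large $n$,
$$\begin{aligned}
\|e_{n+1}-x_{n+1}\|&\le(1-\lambda_n)\|e_n-x_n\|+c\lambda_n\|e_n-p\|\\
&\le\big(1-(1-c)\lambda_n\big)\|e_n-x_n\|+c\lambda_n\|x_n-p\|.
\end{aligned}$$
Lemma 2.2, with weights $(1-c)\lambda_n$, yields $e_n-x_n\to0$. Thus $e_n\to p$. □

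## 4. APPLICATIONS

The applications in [16, Section 4] come from taking $S=I$ and choosing $A$ and $B$. We record two of them, with $T$ bounded and linear and $f$ a contraction as above.

**4.1. Split minimum point problem.** Let $g_i:H_i\to(-\infty,\infty]$, $i=1,2$, be proper, convex and lower semicontinuous. Each subdifferential $\partial g_i$ is maximal monotone [11]. Its null set is $\arg\min g_i$, and
$$J_\gamma^{\partial g_i}x=\arg\min_{y\in H_i}\Big\{g_i(y)+\frac1{2\gamma}\|y-x\|^2\Big\}.$$
Theorem 3.2 therefore has the following special case.

**Corollary 4.1.** *Suppose that $\Omega=\arg\min g_1\cap T^{-1}(\arg\min g_2)\neq\emptyset$ and that* C1)–C4) *hold. Then the iterates of* (3.5), *with $A=\partial g_1$, $B=\partial g_2$ and $S=I$, converge strongly to the solution $p\in\Omega$ of* (3.6).

**4.2. Split feasibility problem.** Take for $g_1$ and $g_2$ the indicator functions of nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The resolvents are then $P_C$ and $P_Q$ for every $\gamma>0$.

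**Corollary 4.2.** *Suppose that $\Omega=C\cap T^{-1}(Q)\ne\emptyset$ and that* C2)–C4) *hold. Then the iterates of* (3.5), *with $W_n=\big(I-\delta T^*(I-P_Q)T\big)P_C$, converge strongly to the solution $p\in\Omega$ of* (3.6).
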